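# Effective sample sizes and a Bayesian information criterion for analytic models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The prior-based Bayesian information criterion of Bayarri et al. replaces the term $p\log n$ in BIC by $\sum_j\log(1+n_j^e)$, and leaves open how to define the effective sample sizes $n_j^e$ outside linear models. We answer this question for independent observations whose densities are analytic in a covariate and a parameter, both ranging over compact sets of fixed dimension. We assume a local integrability condition and a prior density bounded away from zero and infinity. The $j$th effective sample size is the geometric mean, over the prior, of the $j$th eigenvalue of the Fisher information.

Under the marginal distribution of the data, the resulting criterion differs from minus twice the log marginal likelihood by an error with exponential tails, uniformly over all sample sizes and all designs. Neither identifiability nor growth of the information is required. Half the penalty is also the minimax regret, up to an additive constant. For a fixed finite list of such models, the prior-averaged error probability of the criterion is at most a constant times a power of that of the Bayes rule. For two nested models, selection that is consistent at almost every parameter is possible if and only if the difference of the penalties tends to infinity, and the criterion then achieves it.

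**KEYWORDS**

Bayes factors; model selection; consistency; effective sample size; Fisher information; minimax regret; singular models.

## 1. Background

### 1.1. *BIC and PBIC*

Let $Y_1,\dots,Y_n$ be independent, with $Y_i$ having density $g(y\mid x_i,\theta)$. The covariates $x_1,\dots,x_n$ are known and form the *design*. The parameter $\theta\in\Theta\subset\mathbb R^p$ has prior density $\pi$. The likelihood, maximized likelihood and marginal likelihood are

$$f_\theta(\mathbf y)=\prod_{i=1}^n g(y_i\mid x_i,\theta),\qquad \widehat L(\mathbf y)=\max_{\theta\in\Theta}f_\theta(\mathbf y),\qquad m(\mathbf y)=\int_\Theta f_\theta(\mathbf y)\pi(\theta)\,d\theta. \tag{1}$$

For identically distributed observations from an exponential family, Schwarz [21] showed that $\mathrm{BIC}=-2\log\widehat L+p\log n$ approximates $-2\log m$ with bounded error. With unequally informative observations this fails, and BIC can be inconsistent [10].

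Bayarri et al. [1] proposed the criterion PBIC, in which $p\log n$ is replaced by $\sum_j\log(1+n_j^e)$ plus a term coming from the prior. They identify the choice of the effective sample sizes $n_j^e$ as the hardest part of the construction. For linear models they use the definition TESS of [2]. For nonlinear models they offer a tentative formula, note that it is not satisfactory, and leave the question open.

### 1.2. *Problems with nonlinear models*

**Problem 1. What is $n$ when the information depends on $\theta$?**

Let $I(\theta)$ be the expected Fisher information of the whole sample, with eigenvalues $\lambda_1(\theta)\ge\dots\ge\lambda_p(\theta)$. Natural ways of summarizing these eigenvalues disagree, even in the leading term of the penalty.

**Example 1.1** (Competing summaries)**.** Let $\theta$ be uniform on $[-1,1]^2$. Take $b^4$ observations from $N(\theta_1^2+\theta_2/b,1)$ and $b^2$ observations from $N(\theta_1,1)$. These are designs for the single model with mean $x^{(1)}\theta_1^2+x^{(2)}\theta_2+x^{(3)}\theta_1$, $x\in[0,1]^3$.

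Here $\operatorname{tr}I=4b^4\theta_1^2+2b^2$ and $\det I=b^4$. Thus $\lambda_1$ has order $b^4\theta_1^2+b^2$ and $\lambda_2$ has order $(\theta_1^2+b^{-2})^{-1}$. Up to bounded terms, the penalty $\sum_j\log(1+n_j^e)$ is as follows.

| Choice of $n_j^e$ | Penalty |
|---|---|
| number of observations | $8\log b$ |
| maximum of $\lambda_j$ | $6\log b$ |
| eigenvalue of the averaged information | $6\log b$ |
| arithmetic mean of $\lambda_j$ | $5\log b$ |
| geometric mean of $\lambda_j$ | $4\log b$ |

Theorem 2.2 will show that the last line is the correct one.

**Problem 2. The Laplace expansion may be unavailable.**

Its usual justification [15] needs a unique, nondegenerate mode around which the posterior concentrates. With an arbitrary design, the likelihood may have curved ridges and several modes, and some parameters may never be learned.

**Problem 3. When is consistent selection possible?**

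A smaller model often lies where the information matrix of a larger one is singular, as happens with mixtures and neural networks. The information separating the two models may also grow arbitrarily slowly. One wants a condition on the design for consistent selection to be possible, and a criterion that succeeds whenever it holds.

### 1.3. *Related work*

Haughton [14] extended Schwarz's result to curved exponential families. Effective sample sizes for linear and mixed models are studied in [2, 4, 7, 19], and Wei [27] used the log determinant of the information as a penalty in linear regression. Nonasymptotic bounds on marginal likelihoods are given in [3], assuming regularity of the likelihood ratio and concentration of the posterior.

For identically distributed data from nonidentifiable models, [12] replaces $p$ by the generic rank of a Jacobian. Watanabe [26] and Drton and Plummer [9] treat singular true parameters. In these theories there is one sample size, which tends to infinity.

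The related coding problem has sharp asymptotic solutions for regular models [5, 20, 23]. For Gaussian mean models with an arbitrary constraint set, Mourtada [18] determines the minimax regret and redundancy up to constant *factors*. BIC calls for an *additive* constant. We know of no earlier result of that accuracy for a general class of nonlinear models without conditions on the design.

### 1.4. *Overview of the paper*

Section 2 defines the criterion and states the results. Section 3 derives the approximation to the marginal likelihood. In place of a Laplace expansion, it counts the distributions that the design can distinguish. Section 4 proves the results on model selection, and Section 5 gives examples. The Appendix proves one lemma on analytic functions.

## 2. The $\mathrm{BIC}^e$ solution

### 2.1. *The models*

The covariates lie in a compact set $\mathcal X\subset\mathbb R^d$, and $\Theta$ is a compact box with nonempty interior. The densities $g(\cdot\mid x,\theta)$ are positive and are taken with respect to a $\sigma$-finite measure $\nu$. We assume throughout that $\pi$ is bounded away from $0$ and $\infty$ on $\Theta$, and that the following holds.

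**Condition A.** The function $g$ extends to an open set $\mathcal U\subset\mathbb C^{d+p}$ containing $\mathcal X\times\Theta$, measurably in $y$ and holomorphically in $(x,\theta)$. Each point of $\mathcal X\times\Theta$ has an open neighborhood $U\subset\mathcal U$ such that

$$\int\frac{\sup_U|g(y\mid\cdot)|^2}{\inf_{U\cap(\mathcal X\times\Theta)}g(y\mid\cdot)}\,\nu(dy)<\infty. \tag{2}$$

We may take $\mathcal U$ to be the union of these neighborhoods.

Condition A holds for any exponential family whose natural parameter is real analytic near $\mathcal X\times\Theta$ and stays in the interior of the natural parameter space. Indeed, for small $U$ the integrand in (2) is at most a constant times $e^{\epsilon|t(y)|}$ times one density of the family, where $t$ is the sufficient statistic and $\epsilon$ is as small as we please. This covers analytic nonlinear regression, generalized linear models, factor models, latent class models with positive cell probabilities, and neural networks with analytic activations and normal errors.

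The condition also holds for finite mixtures of normal regressions with a common positive variance and analytic means and weights. The weights may vanish and the components may coincide. Here one compares with a centered normal density, losing a factor $e^{\epsilon y^2}$.

The letters $C,c$ denote positive constants that may change from line to line. They depend on the models and priors, but **never on $n$ or the design**. We write $u\asymp v$ for $cv\le u\le Cv$. Integrals over $\mathbf y$ are with respect to $\nu^n$.

### 2.2. *Definition and main results*

**Definition 2.1.** The effective sample sizes and the associated criterion are

$$n_j^e=\exp\int_\Theta\log\lambda_j(\theta)\,\pi(\theta)\,d\theta,\qquad \mathrm{BIC}^e=-2\log\widehat L+\sum_{j=1}^p\log(1+n_j^e), \tag{3}$$

with $\exp(-\infty)=0$. We put $N=\prod_j(1+n_j^e)^{1/2}$, so that the penalty is $2\log N$.

Adding observations never decreases $n_j^e$, and repeating the design $r$ times multiplies it by $r$. If $I(\theta)$ always has rank less than $j$, then $n_j^e=0$, so redundant parameters are not charged.

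**Theorem 2.2.** *Under the assumptions of Section 2.1, the following hold for every $n$ and every design in $\mathcal X$.*

*(i) If $\mathbf Y$ has the marginal density $m$, then for all $t\ge0$,*

$$P\big(\,|\mathrm{BIC}^e+2\log m(\mathbf Y)|>t\,\big)\le Ce^{-ct}. \tag{4}$$

*(ii) With $\mathrm{KL}$ the Kullback–Leibler divergence and $q$ ranging over probability densities,*

$$\log N-C\le\int\mathrm{KL}(f_\theta,m)\,\pi(\theta)\,d\theta\le\inf_q\sup_\theta\mathrm{KL}(f_\theta,q)\le\log\int\widehat L\le\log N+C. \tag{5}$$

*(iii) For $0<\delta<1$, outside a set of $\theta$ of prior probability at most $C\delta^c$, we have $\delta n_j^e\le\lambda_j(\theta)\le n_j^e/\delta$ for all $j$.*

By (i), any nonrandom penalty whose error is uniformly bounded in probability under $m$ must equal ours up to a bounded term.

The three middle quantities in (5) are the mutual information, the minimax redundancy and the minimax regret [22]. The last of these does not involve the prior or the parameterization. Hence, among models satisfying our assumptions, these choices affect the penalty only by a bounded amount.

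By (iii), the information matrix at a single draw from the prior gives all the $n_j^e$, up to factors that are bounded in probability.

Now consider finitely many models with the same $\mathcal X$ and $\nu$, each satisfying the assumptions of Section 2.1. Draw a model uniformly at random, then $\theta$ from its prior, then the data. Let $\varepsilon$ be the probability that minimizing $\mathrm{BIC}^e$ selects the wrong model, with ties broken arbitrarily. Let $\varepsilon^*$ be the error probability of the Bayes rule, which is the smallest possible.

**Theorem 2.3.** *For a fixed finite list of such models, nested or not, and for every $n$ and every design,*

$$\varepsilon^*\le\varepsilon\le C(\varepsilon^*)^c.$$

*Thus, along any sequence of designs, the average error of $\mathrm{BIC}^e$ tends to zero whenever that of some rule does.*

Say that $M_0$ is *nested* in $M_1$ if every function $g(\cdot\mid\cdot,\theta)$ of $M_0$ also belongs to $M_1$. A rule is *consistent at* $\theta$ if its error probability under $\theta$ tends to zero.

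**Theorem 2.4.** *Let the list consist of two such models, with $M_0$ nested in $M_1$. Let $\Delta$ be the penalty of $M_1$ minus that of $M_0$. For every $n$ and every design,*

$$ce^{-C\Delta}\le\varepsilon^*\le\varepsilon\le Ce^{-c\Delta}. \tag{6}$$

*For the initial segments of any infinite sequence $x_1,x_2,\dots$ in $\mathcal X$, the following are equivalent:*

*(a) $\Delta\to\infty$;*

*(b) $\mathrm{BIC}^e$ is consistent at every parameter of $M_0$ and at Lebesgue almost every parameter of $M_1$;*

*(c) some rule is consistent at Lebesgue almost every parameter of each model.*

### 2.3. *Scope of the results*

Analyticity cannot be replaced by infinite differentiability. Take $Y_i\sim N(\mu(\theta),1)$, where the smooth function $\mu$ is constant on $[-1,0]$ and has positive derivative on $(0,1]$. Then $2\log(\widehat L/m)$ is $O_P(1)$ for $\theta<0$ and $\log n+O_P(1)$ for $\theta>0$. No nonrandom penalty satisfies (4).

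The averaging over $\theta$ in (4) is also needed. For $\mu(\theta)=\theta^2$, the quantity $2\log(\widehat L/m)$ is $\frac12\log n+O_P(1)$ at $\theta=0$ and $\log n+O_P(1)$ elsewhere. Theorems 2.3 and 2.4 show that such exceptional points do not harm consistency, even when the smaller model consists of them.

Our constants are not explicit, and we do not treat growing $p$. Nor do we evaluate the bounded term, which PBIC does for its particular prior.

## 3. Derivation of $\mathrm{BIC}^e$

We will cut $\Theta$ into at most $CN$ cells, on each of which the distribution of the data changes by a bounded amount. The likelihood is then controlled one cell at a time.

### 3.1. *Three standard tools*

**(T1) Ideals of germs** ([13], Chapter II). The ring of holomorphic germs at a point is Noetherian. If $u_1,\dots,u_s$ are holomorphic on a neighborhood $U$ of the point, there are a smaller neighborhood $U'$ and a constant $C$ with the following property. Every bounded holomorphic $u$ on $U$ whose germ lies in the ideal $(u_1,\dots,u_s)$ equals $\sum b_ju_j$ on $U'$, with $b_j$ holomorphic and $|b_j|\le C\sup_U|u|$.

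**(T2) Uniform finiteness** ([24, 28]). Call a set *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$, generated by polynomials and by analytic functions restricted to compact boxes. The members of a definable family have a bounded number of connected components. Those of dimension at most $j$ that lie in a fixed ball have bounded $j$-dimensional Hausdorff measure. A definable family of surjections has a definable family of sections.

**(T3) Mean value inequality.** Let $V$ be a closed $p$-dimensional complex submanifold of an open ball of radius $\rho$, passing through its center $v$. If $h$ is holomorphic on $V$, then $|h(v)|\le C_p\rho^{-2p}\int_V|h|\,d\mathrm{vol}$. This is the mean value inequality for minimal submanifolds ([6], Chapter 1), since $V$ is minimal and $|h|$ is subharmonic on it.

### 3.2. *Reduction to a bounded number of functions*

**Lemma 3.1.** *There is a statistic $T(y)\in\{0,1\}^s$ such that, for every sufficiently small fixed $\rho>0$, its mean $\phi(x,z)=\int T(y)g(y\mid x,z)\,\nu(dy)$ satisfies*

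$$\int\frac{|g(y\mid x,z)-g(y\mid x,\theta)|^2}{g(y\mid x,\theta)}\,\nu(dy)\asymp|\phi(x,z)-\phi(x,\theta)|^2 \tag{7}$$

*for $x\in\mathcal X$, $\theta\in\Theta$ and $z\in\mathbb C^p$ with $|z-\theta|\le4\rho$.*

**Proof.** Fix $(x_0,\theta_0)$, take $U$ as in (2), and let $w(y)$ be the denominator there. For a complex simple function $t$, put

$$D_t(x,z,z')=\int t(y)\,[g(y\mid x,z)-g(y\mid x,z')]\,\nu(dy).$$

By (2) and Cauchy–Schwarz, the $D_t$ with $\int|t|^2w\,d\nu\le1$ are holomorphic and uniformly bounded on one neighborhood of $(x_0,\theta_0,\theta_0)$. Their germs lie in the ideal generated by the $D_{1_A}$, with $A$ measurable. Finitely many sets $A_j$ generate this ideal, so (T1) gives $|D_t|\le C\sum_j|D_{1_{A_j}}|$ on a smaller neighborhood.

Taking the supremum over $t$ bounds the norm of $g(\cdot\mid x,z)-g(\cdot\mid x,z')$ in $L^2(d\nu/w)$. Since $g(y\mid x,\theta)\ge w(y)$, this proves the upper bound locally. Cover the compact set of points $(x,\theta,\theta)$ by finitely many such neighborhoods, and let $T$ list all the indicators used. The lower bound is Cauchy–Schwarz. □

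Fix such a $\rho<1$, small enough that $\mathcal X\times\Omega\subset\mathcal U$, where

$$\Omega=\{z\in\mathbb C^p:\operatorname{dist}(z,\Theta)\le4\rho\}.$$

By the identity theorem, $\int g(y\mid x,z)\,\nu(dy)=1$ on $\mathcal X\times\Omega$, and $\phi$ is real at its real points. Put $\Phi(z)=(\phi(x_i,z))_{i\le n}$. The dimension of this vector grows with $n$. The next lemma, proved in the Appendix, removes that growth.

**Lemma 3.2.** *Let $h(\xi,z)$ be holomorphic near a product $\Xi\times Z$ of compact sets. There is an integer $K$ such that, for any $n$ and any $\xi_1,\dots,\xi_n\in\Xi$, one can choose indices $i_1,\dots,i_K$ and weights $w_k\ge0$ with*

$$\sum_{k=1}^Kw_k^2|h(\xi_{i_k},z)|^2\asymp\sum_{i=1}^n|h(\xi_i,z)|^2\qquad(z\in Z).$$

*The constants depend only on $h$, $\Xi$ and $Z$.*

Apply this to $\phi_j(x,z)-\phi_j(x,z')$, with $\xi=(x,j)$ and $Z=\Omega\times\Omega$. We may suppose $K\ge p$. We obtain a map $F(z)=(w_k\phi_{j_k}(x_{i_k},z))_{k\le K}$ such that

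$$|F(z)-F(z')|\asymp|\Phi(z)-\Phi(z')|\qquad(z,z'\in\Omega). \tag{8}$$

Define

$$G(z)=(z,F(z))\in\mathbb C^{p+K},$$

and write $G_S$ for the coordinates of $G$ indexed by a set $S$.

As the design varies, all these maps belong to one definable family, whose parameters are the $K$ weights, covariates and indices $j_k$. (To see this, enlarge $\mathcal X$ slightly to a finite union of boxes.) Thus the bounds in (T2) are uniform over designs. In particular, when $|S|=p$, an equation $G_S(z)=v$ has at most $C$ solutions in $\Omega$ with $\det G_S'(z)\ne0$, since these solutions are isolated.

### 3.3. *Effective sample sizes and minors*

Take $z=\theta+tv$ in (7) and (8), with $v$ real, and let $t\to0$. Cauchy's estimate and (2) justify passing to the limit under the integral. This gives $v^{\mathsf T}I(\theta)v\asymp|F'(\theta)v|^2$. By the min-max principle and the Cauchy–Binet formula,

$$\Lambda_j(\theta):=(\lambda_1(\theta)\cdots\lambda_j(\theta))^{1/2}$$

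is comparable to the largest modulus of a $j\times j$ minor of $F'(\theta)$. The next lemma shows that a minor is seldom much smaller than its maximum. Its first part uses the ideal-theoretic approach to Bernstein inequalities; see [11].

**Lemma 3.3.** *Let $u$ be a minor of $F'$, and put $\|u\|=\max_\Theta|u|$. Then $\max_\Omega|u|\le C\|u\|$. If $\|u\|>0$, then for $0<\delta<1$,*

$$\operatorname{vol}\{\theta\in\Theta:|u(\theta)|\le\delta\|u\|\}\le C\delta^c.$$

**Proof.** Apart from a product of weights, $u(z)=h(\xi,z)$, where $\xi\in\mathcal X^K$ and $h$ comes from a fixed finite list of functions holomorphic near $\mathcal X^K\times\Omega$.

Fix $\xi_0$. Let $\mathcal O$ be the ring of germs at $\xi_0$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the germs $h(\cdot,\theta)$, $\theta\in\Theta$. Finitely many points $\theta^{(j)}$ suffice to generate it.

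For each $k$, the class of $h(\cdot,z)$ in the finite-dimensional space $\mathcal O/(\mathfrak a+\mathfrak m^k)$ is holomorphic in $z$. It vanishes on $\Theta$, hence on $\Omega$. By Krull's intersection theorem, $h(\cdot,z)\in\mathfrak a$. Now (T1) gives $|h(\xi,z)|\le C\sum_j|h(\xi,\theta^{(j)})|$ for all $z\in\Omega$ and all $\xi$ near $\xi_0$. Compactness of $\mathcal X^K$ proves the first claim.

For the second, let $\theta^*$ maximize $|u|$ on $\Theta$. For a unit vector $e$, the points $\theta^*+te$ of $\Theta$ with $t\ge0$ form a segment. As a function of complex $t$, $u(\theta^*+te)$ is holomorphic and bounded by $C|u(\theta^*)|$ within distance $4\rho$ of this segment.

Jensen's formula, after a conformal map to the disc, bounds the number of its zeros $t_j$ within distance $2\rho$ of the segment. Dividing these out and applying Harnack's inequality gives

$$|u(\theta^*+te)|\ge c\|u\|\prod_j|t-t_j|$$

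on the segment. The constants are uniform because the segments have bounded length. So the set in question meets each segment in length at most $C\delta^c$. Integrate in polar coordinates about $\theta^*$. □

Let $A_j=\max_\Theta\Lambda_j$, with $\Lambda_0=A_0=1$. If $A_j>0$, the lemma gives $\pi\{\Lambda_j\le\delta A_j\}\le C\delta^c$, and therefore $\int\log(\Lambda_j/A_j)\,\pi\,d\theta\ge-C$. If $A_j=0$, then $\lambda_j\equiv0$. In both cases

$$n_1^e\cdots n_j^e\asymp A_j^2. \tag{9}$$

When $A_j>0$ it follows that $\lambda_j/n_j^e\asymp(\Lambda_j/A_j)^2(A_{j-1}/\Lambda_{j-1})^2$. This proves Theorem 2.2(iii).

Let $J(z)$ be the largest modulus of a $p\times p$ minor of $G'(z)$. Up to sign, these minors are the minors of $F'(z)$ of all orders $0,\dots,p$. Hence $J\ge1$, and $J$ bounds the minors of $G'$ of every order. Since the $n_j^e$ are nonincreasing in $j$, we have $N^2\asymp\max_{0\le j\le p}n_1^e\cdots n_j^e$. Thus (9) and Lemma 3.3 give

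$$\max_\Theta J\asymp\max_\Omega J\asymp N. \tag{10}$$

### 3.4. *Counting cells*

For $k\in\mathbb Z^{p+K}$, define a cell and its prior probability by

$$Q_k=\{\theta\in\Theta:G(\theta)\in k+[0,1)^{p+K}\},\qquad\pi_k=\pi(Q_k).$$

Sums over $k$ will run over nonempty cells. Part (a) below follows the Vitushkin–Yomdin method for covering sets of near-critical values [28].

**Lemma 3.4.** *(a) For $M>0$, the set $B=\{\theta\in\Theta:J(\theta)\le M\}$ meets at most $CM$ cells. In particular, at most $CN$ cells are nonempty.*

*(b) There is $a\in(0,1)$, independent of the design, such that $\sum_k\pi_k^{1+a}\le CN^{-a}$.*

**Proof.** (a) Assume $B$ is nonempty, so that $M\ge1$. We first show that

$$\operatorname{vol}_j(G_S(B))\le CM\qquad\text{when }|S|=j.$$

This is clear for $j=0$ and for $j>p$. Otherwise take a definable section of $G_S:B\to G_S(B)$. Its image has dimension at most $j$, and so has $j$-dimensional measure at most $C$ by (T2). On that image the $j$-dimensional Jacobian of $G_S$ is at most $CM$. The area formula gives the bound.

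Now translate the unit grid of $\mathbb R^{p+K}$ by a vector uniform on the unit cube. For each closed grid cube meeting the compact set $G(B)$, choose a face of least dimension that meets $G(B)$. The face may be the cube itself. Let $A$ be its affine hull. Since $G(B)$ misses the relative boundary of the face, the face contains a whole connected component of $G(B)\cap A$.

Each such component lies in at most $2^{p+K}$ cubes, and each $G(B)\cap A$ has at most $C$ components. So the number of cubes meeting $G(B)$ is at most $C$ times the number of grid flats meeting it. Among flats obtained by fixing the coordinates in $S$, the expected number meeting $G(B)$ is $\operatorname{vol}_{|S|}(G_S(B))$. Summing over $S$, some translate of the grid has at most $CM$ cubes meeting $G(B)$. Each of them meets a bounded number of the original cubes. The last assertion follows from (10).

(b) By (10), choose $H=G_S$ with $|S|=p$ and $\max_\Theta|\det H'|\ge cN$. For small $a$, Lemma 3.3 gives $\int_\Theta|\det H'|^{-a}\,d\theta\le CN^{-a}$. Under the prior, $H(\theta)$ has density

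$$r(v)=\sum_{\theta:\,H(\theta)=v,\ \det H'(\theta)\ne0}\frac{\pi(\theta)}{|\det H'(\theta)|}.$$

The sum has at most $C$ terms. The change of variables formula therefore gives

$$\int r^{1+a}\,dv\le C\int_\Theta|\det H'|^{-a}\,d\theta\le CN^{-a}.$$

The cells refine the partition of $\Theta$ determined by the unit cubes in the range of $H$. Merging cells can only increase the sum of $(1+a)$th powers of their probabilities. Jensen's inequality on each unit cube then gives $\sum_k\pi_k^{1+a}\le\int r^{1+a}\,dv$. □

### 3.5. *The likelihood on one cell*

Define the local envelope

$$L_k(\mathbf y)=\sup\{|f_z(\mathbf y)|:z\in\Omega,\ \operatorname{dist}(G(z),G(Q_k))<\rho\}.$$

Using complex parameters lets us bound this supremum by an average, whatever the shape of the cell. Distant cells are then handled by tests, as in Le Cam [17].

**Lemma 3.5.** *For every event $E$,*

$$\int_EL_k\le C\sup_{\theta\in Q_k}P_\theta(E)^{1/2}. \tag{11}$$

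*For every $\theta\in Q_l$,*

$$\mathrm E_\theta(L_k/f_\theta)^a\le Ce^{-c|k-l|^2}. \tag{12}$$

**Proof.** Let $W=\{z\in\Omega:\operatorname{dist}(G(z),G(Q_k))<2\rho\}$. For $z\in W$, choose $\theta\in Q_k$ with $|G(z)-G(\theta)|<2\rho$. Then $|z-\theta|<2\rho$. Since the complex densities integrate to one, (7) and (8) give

$$\int\frac{|f_z|^2}{f_\theta}=\prod_i\left(1+\int\frac{|g(y\mid x_i,z)-g(y\mid x_i,\theta)|^2}{g(y\mid x_i,\theta)}\,\nu(dy)\right)\le e^{C|\Phi(z)-\Phi(\theta)|^2}\le C.$$

By Cauchy–Schwarz, $\int_E|f_z|\le CP_\theta(E)^{1/2}$.

The graph $G(\operatorname{int}\Omega)$ is a complex manifold on which $f_z(\mathbf y)$ is holomorphic. For each $z$ in the definition of $L_k$, the graph meets the open ball of radius $\rho$ about $G(z)$ in a closed submanifold of that ball, contained in $G(W)$. Thus (T3) gives

$$L_k(\mathbf y)\le C\int_{G(W)}|f_z(\mathbf y)|\,d\mathrm{vol}.$$

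By Cauchy–Binet, the volume of $G(W)$ is $\sum_{|S|=p}\int_W|\det G_S'|^2$, with integration against Lebesgue measure on $\mathbb C^p$. Each term is the volume of $G_S(W)$ counted with multiplicity. Both the diameter of $G_S(W)$ and the multiplicity are at most $C$. So the volume is bounded, and Fubini's theorem proves (11).

For (12), fix $\theta'\in Q_k$ and put $D=|\Phi(\theta')-\Phi(\theta)|$. By (8) and boundedness of $\Theta$, we have $D\ge c|k-l|-C$, and $\Phi(Q_k)$ has diameter at most $C$. Choose a real unit vector $e$ with $\Phi(\theta')-\Phi(\theta)=De$, and let

$$E=\big\{\langle(T(Y_i))_{i\le n}-\Phi(\theta),\,e\rangle\le D/2\big\}.$$

The inner product is a sum of independent terms whose squared ranges sum to at most $s$. Its mean is $0$ under $\theta$ and at least $D-C$ under every point of $Q_k$. Hoeffding's inequality and (11) give $P_\theta(E^c)+\int_EL_k\le Ce^{-cD^2}$. Finally, Hölder's inequality on $E$ and on $E^c$ gives

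$$\int L_k^af_\theta^{1-a}\le\Big(\int_EL_k\Big)^a+\Big(\int L_k\Big)^aP_\theta(E^c)^{1-a}\le Ce^{-cD^2}.\qquad\square$$

### 3.6. *Proof of Theorem 2.2*

We have $\widehat L\le\sum_kL_k$ and $m\le\sum_k\pi_kL_k$. Lemma 3.4(a) and (11) give

$$\int\widehat L\le\sum_k\int L_k\le CN. \tag{13}$$

Since $t\mapsto t^a$ is subadditive, summing (12) over the lattice gives, for every $\theta\in\Theta$,

$$\mathrm E_\theta(\widehat L/f_\theta)^a\le\mathrm E_\theta\Big(\sum_kL_k/f_\theta\Big)^a\le C. \tag{14}$$

Let $\mathrm E$ denote expectation over both $\theta\sim\pi$ and the data. Using (12), the inequality $\pi_l\pi_k^a\le\pi_l^{1+a}+\pi_k^{1+a}$, and Lemma 3.4(b),

$$\mathrm E(m/f_\theta)^a\le C\sum_{k,l}\pi_l\pi_k^ae^{-c|k-l|^2}\le C\sum_k\pi_k^{1+a}\le CN^{-a}. \tag{15}$$

The error in (4) is $R=2\log(Nm/\widehat L)$. By (13), $\mathrm Ee^{-R/2}=N^{-1}\int\widehat L\le C$. By (15) and $\widehat L\ge f_\theta$, also $\mathrm Ee^{aR/2}\le C$. Markov's inequality proves (i).

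The first inequality of (5) follows from (15) by Jensen's inequality. The second holds because $m$ minimizes the prior average of $\mathrm{KL}(f_\theta,q)$. For the third take $q=\widehat L/\int\widehat L$, and the fourth is (13). Part (iii) was proved in Section 3.3. □

## 4. Consistency of $\mathrm{BIC}^e$

### 4.1. *Data from another model*

Theorem 2.2(i) concerns data generated by the model being scored. For selection we must also show that a model is rarely scored too well on other data. The next lemma does this.

**Lemma 4.1.** *For $t\ge1$, $\displaystyle\int(\widehat L/N-tm)_+\le Ct^{-c}$.*

**Proof.** *Step 1.* Suppose first that the model satisfies Condition A on a larger box $\Theta^+$ containing $\Theta$ in its interior. Take $\rho$ so small that $\Omega\cap\mathbb R^p\subset\Theta^+$, and put $m^+=\int_{\Theta^+}f_\theta\,d\theta$.

Let $0<\delta<1$, and let $\theta\in Q_k$ satisfy $J(\theta)>\delta N$. Choose $H=G_S$ with $|\det H'(\theta)|=J(\theta)$. By (10) and Cauchy's estimate, $|\det H'|\ge\delta N/2$ on a complex ball $|z-\theta|\le c_1\delta$. By Cramer's rule, each nonzero entry of $G'(H')^{-1}$ is, up to sign, a $p\times p$ minor of $G'$ divided by $\det H'$. So this matrix has norm at most $C/\delta$ on the ball. Its first $p$ rows are $(H')^{-1}$.

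Put $r=c_2\delta^2$, with $c_2$ small. For complex $|u|<r$, the solution of

$$\dot z=H'(z)^{-1}u,\qquad z(0)=\theta,$$

stays in the ball until time $1$. Its endpoint $\psi(u)$ is holomorphic in $u$ and real for real $u$. It satisfies

$$H(\psi(u))=H(\theta)+u,\qquad|G(\psi(u))-G(\theta)|<\rho.$$

Hence $|f_{\psi(u)}|\le L_k$, and the Schwarz lemma gives $|f_{\psi(u)}-f_\theta|\le2L_k|u|/r$.

Average this inequality over real $|u|\le\delta r$. The map $\psi$ is injective, and its inverse has Jacobian $|\det H'|\le CN$. Changing variables gives

$$f_\theta\le C\delta^{-3p}Nm^++2\delta L_k.$$

The remaining points, those with $J(\theta)\le\delta N$, lie in at most $C\delta N$ cells by Lemma 3.4(a). There we bound $f_\theta$ by the sum of the envelopes of those cells. With (11) and (13), this yields

$$\widehat L/N\le C\delta^{-3p}m^++e_\delta,\qquad e_\delta\ge0,\quad\int e_\delta\le C\delta. \tag{16}$$

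*Step 2.* For a general model, write $\Theta=\prod_j[\alpha_j-\beta_j,\alpha_j+\beta_j]$ and substitute $\theta_j=\alpha_j+\beta_j\sin\tau_j$. The new model satisfies Condition A on every box. Apply Step 1 to $[-2,2]^p\subset[-3,3]^p$, with the uniform prior. The maximized likelihood is unchanged, so by (5) the new value of $N$ is comparable to the old one.

Split the integral defining $m^+$ according to whether $\min_j|\cos\tau_j|\ge\eta$. The part where this holds is at most $C\eta^{-p}m$, by a change of variables. The other part has total mass at most $C\eta$. Taking $\eta=\delta^{3p+1}$ in (16) gives

$$\int\big(\widehat L/N-C\delta^{-3p-p(3p+1)}m\big)_+\le C\delta.$$

This proves the lemma for large $t$. For bounded $t$, use (13). □

### 4.2. *Proof of Theorem 2.3*

Let subscripts on $\widehat L$, $N$ and $m$ now denote models. Put

$$q_i=\widehat L_i/N_i,\qquad\omega_{ij}=\int\min(m_i,m_j).$$

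The criterion maximizes $q_i$. With $r$ models, $\varepsilon^*=r^{-1}\int(\sum_im_i-\max_im_i)$, so $\omega_{ij}\le r\varepsilon^*$ for $i\ne j$.

Take for $a$ the smallest of the exponents of the models. By (15), for $t\ge1$,

$$\int_{\{m_i>tq_i\}}m_i\le Ct^{-a}. \tag{17}$$

For $t,t'\ge1$ we have the pointwise bound

$$\min(m_i,tq_j)\le t(q_j-t'm_j)_++tt'\min(m_i,m_j).$$

Take $t'$ to be a sufficiently large fixed power of $t$. Lemma 4.1 then gives a constant $b$ such that

$$\int\min(m_i,tq_j)\le C/t+t^b\omega_{ij}. \tag{18}$$

If $q_j\ge q_i$, then either $m_i>tq_i$ or $m_i\le tq_j$. Hence

$$\int_{\{q_j\ge q_i\}}m_i\le Ct^{-a}+t^b\omega_{ij}.$$

Choose $t=\omega_{ij}^{-1/(a+b)}$ and sum over $i\ne j$. □

### 4.3. *Proof of Theorem 2.4*

Put $\kappa=N_0/N_1=e^{-\Delta/2}$. Since $\widehat L_0\le\widehat L_1$, we have $q_0\le q_1/\kappa$, and (5) gives $\kappa\le C$.

*Step 1: the lower bound.* For $t\ge\max(1,\kappa)$, (17) and (18) give

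$$1-Ct^{-a}\le\int\min(m_0,tq_0)\le\int\min(m_0,(t/\kappa)q_1)\le C\kappa/t+(t/\kappa)^b\omega_{01}.$$

Taking $t$ to be a large constant yields $\varepsilon^*=\omega_{01}/2\ge c\kappa^b$.

*Step 2: errors under $M_0$.* If $\theta$ belongs to $M_0$ and the criterion selects $M_1$, then $\widehat L_1/f_\theta\ge1/\kappa$. Since $f_\theta$ also belongs to $M_1$, (14) bounds the probability of this event by $C\kappa^a$, uniformly in $\theta$.

*Step 3: errors under $M_1$.* Use the cells, the prior and the map $\Phi$ of $M_1$. Let $\Theta^0$ be the set of its parameters that represent members of $M_0$.

We claim that $\Theta^0$ meets at most $CN_0$ cells. From each such cell choose a point of $\Theta^0$, and call its density $f^{(k)}$. By (13) for $M_0$,

$$CN_0\ge\int\max_kf^{(k)}\ge\sum_l\int\frac{(f^{(l)})^2}{\sum_kf^{(k)}}.$$

The $l$th term is the expectation of $f^{(l)}/\sum_kf^{(k)}$ under $f^{(l)}$. It is at least $c$, by (14) and Jensen's inequality. This proves the claim.

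Let $d(\theta)=\operatorname{dist}(\Phi(\theta),\Phi(\Theta^0))$. For $D\ge1$, the set $\{d\le D\}$ meets at most $CD^{p+K}N_0$ cells. Hölder's inequality and Lemma 3.4(b) give

$$\pi\{d\le D\}\le C(D^{p+K}\kappa)^{a/(1+a)}. \tag{19}$$

If the criterion selects $M_0$, then $\widehat L_0/f_\theta\ge\kappa$. When $\theta\in Q_l$, every cell $Q_k$ meeting $\Theta^0$ has $|k-l|\ge c\,d(\theta)-C$. Summing (12) over these cells and applying Markov's inequality gives

$$P_\theta(\text{select }M_0)\le C\kappa^{-a}e^{-c\,d(\theta)^2}. \tag{20}$$

Put $\gamma=1/(2p+2K)$. For $\kappa\le1$, take $D=\kappa^{-\gamma}$. Then (19) and (20) bound the average error under $M_1$ by $C\kappa^c$. This bound is trivial for $\kappa>1$. With Steps 1 and 2, it proves (6).

*Step 4: an infinite sequence.* Clearly (b) implies (c). If (c) holds, dominated convergence gives $\varepsilon^*\to0$, and (6) gives (a).

Assume (a), so that $\kappa_n\to0$. Step 2 gives consistency throughout $M_0$. Let $n(j)$ be the first $n$ with $\kappa_n\le2^{-j}$. By (19) and the Borel–Cantelli lemma, almost every $\theta$ satisfies $d_{n(j)}(\theta)>2^{j\gamma}$ for all large $j$.

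The statistic $T$ does not depend on the design, so $d_n(\theta)$ is nondecreasing in $n$. If $2^{-j-1}<\kappa_n\le2^{-j}$, then $n\ge n(j)$. Thus $d_n(\theta)\ge c\kappa_n^{-\gamma}$ for all large $n$, and the right side of (20) tends to zero. This is (b). □

## 5. Examples

### 5.1. *Linear models*

In a normal linear model with known variances, $I(\theta)$ is constant and the $n_j^e$ are its eigenvalues. For group means with unit variance they are the group sizes. For Findley's model $Y_i\sim N(\theta/\sqrt i,1)$, we get $n^e=\sum_{i\le n}1/i$. These agree with the values of TESS in [1].

The tentative general formula in Section 3.2 of [1] gives $(\sum1/i)^2/\sum1/i^2$ in Findley's model, which has order $(\log n)^2$. For a fixed prior, that penalty is too large by $\log\log n+O(1)$.

### 5.2. *One exponential or two?*

Let $x_i\in[0,1]$, let the errors be standard normal, and compare the mean functions

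$$M_0:\ \theta_1e^{\theta_2x},\qquad M_1:\ \theta_1e^{\theta_2x}+\theta_3e^{\theta_4x},$$

with all parameters in $[-1,1]$. The information matrix of $M_1$ is singular at every point representing $M_0$.

For every design and in either model,

$$n_j^e\asymp\min_P\sum_{i=1}^nP(x_i)^2, \tag{21}$$

where $P$ ranges over real monic polynomials of degree $j-1$.

To see this, consider the matrix of gradients of the mean at the design points. By divided differences, each $j\times j$ minor is at most a constant times the Vandermonde determinant of its $j$ points, in modulus and uniformly in $\theta$.

Conversely, fix $\theta$ with $\theta_1\theta_3\ne0$ and $\theta_2\ne\theta_4$. The partial derivatives are nonzero multiples of $e^{\theta_2x}$, $xe^{\theta_2x}$, $e^{\theta_4x}$ and $xe^{\theta_4x}$. By Rolle's theorem, a nontrivial combination of the first $j$ of these has at most $j-1$ real zeros, counting multiplicity. So the ratio of their minor to the Vandermonde determinant extends to a continuous function without zeros on $[0,1]^j$. For $M_0$, only the first two functions are needed.

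Cauchy–Binet now shows that $A_j^2$ is comparable to the Gram determinant of $1,x,\dots,x^{j-1}$ on the design. Taking successive ratios in (9) gives (21).

It follows that $\Delta\to\infty$ exactly when the minimum in (21) over monic quadratics tends to infinity. For an infinite sequence with at least two distinct covariates, this is equivalent to

$$\sum_{i=1}^\infty P(x_i)^2=\infty\quad\text{for every monic quadratic }P.$$

Indeed, if the minima stay bounded, so do the minimizers, and any limit of them makes the series converge. The converse is immediate.

For $x_i=i^{-\beta}$ with $\beta>0$, the condition is $\beta\le1/4$. In that range $\mathrm{BIC}^e$ is consistent in the sense of Theorem 2.4, and for $\beta>1/4$ no rule is.

At $\beta=1/4$, ordinary BIC fails on a set of positive measure. For $\theta$ near $(\frac12,0,0,0)$, choose the member $\theta'$ of $M_0$ whose mean has the same value and slope at $x=0$. The two means differ by at most $x^2$ on $[0,1]$, and $\sum_{i\le n}x_i^4=\log n+O(1)$. By (14),

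$$2\log\frac{\widehat L_1}{\widehat L_0}\le2\log\frac{\widehat L_1}{f_\theta}+2\log\frac{f_\theta}{f_{\theta'}}\le\log n+O_P(\sqrt{\log n}).$$

BIC charges $2\log n$ for the extra parameters, so it selects $M_0$ with probability tending to one. This is a nonlinear, singular counterpart of Findley's example.

## 6. Appendix

We prove Lemma 3.2. Step 1 is a version with parameters of the classical proof of Rückert's basis theorem [13], using a normalization of Denef and van den Dries [8]. Step 2 uses the sensitivities of Langberg and Schulman [16]. The idea of bounding sensitivities through small subsets that control a maximum appears in [25].

**Step 1: a bounded subset controls the maximum.** We work with germs at $0\in\mathbb C^\ell$ taking values in $\mathbb C^r$. A *bounded family* is a set of germs contained in $\{u(\xi,\cdot):\xi\in\Xi\}$, for some compact $\Xi$ and some $u$ holomorphic near $\Xi\times\{0\}$. Its members are defined and uniformly bounded on a common ball. Finite unions, sums and products of bounded families are bounded families. A *family* is a set of scalar multiples of members of one bounded family.

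*Claim $(\ell,r)$.* For every family $\mathcal F$, there are an integer $K$ and a bounded scalar family $\mathcal Q$ with the following property. Every finite nonempty $\mathcal S\subset\mathcal F$ contains $f_1,\dots,f_K$, possibly repeated, such that each $f\in\mathcal S$ equals $\sum_kq_kf_k$ with $q_k\in\mathcal Q$.

For $(0,1)$, choose a member of largest modulus.

Claims $(\ell,1)$ and $(\ell,r-1)$ imply $(\ell,r)$. Apply the former to the first coordinates. Each $f\in\mathcal S$ then has a remainder $f-\sum_kq_kf_k$ whose first coordinate is zero. All possible remainders lie in one family: factor out the largest of the scalar multipliers, and treat their ratios to it as new parameters in the closed unit disc. Apply $(\ell,r-1)$ to the remainders and substitute back.

It remains to deduce $(\ell,1)$ from the claims in $\ell-1$ variables. We first arrange that no $u(\xi,\cdot)$ is the zero germ.

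Near $\xi_0\in\Xi$, expand $u(\xi,z)=\sum_\alpha u_\alpha(\xi)z^\alpha$. For some $D\ge1$, the coefficients with $|\alpha|<D$ generate the ideal of all the coefficients. By (T1) and Cauchy's estimates,

$$u(\xi,z)=\sum_{|\alpha|<D}u_\alpha(\xi)\Big(z^\alpha+\sum_{|\beta|\ge D}b_{\alpha\beta}(\xi)z^\beta\Big),$$

where the inner series are holomorphic near $(\xi_0,0)$. Write $(u_\alpha(\xi))_{|\alpha|<D}$ as a scalar times a unit vector $v$, and regard $v$ as an extra parameter. After removing the scalar, the germ has the nonzero Taylor polynomial $\sum v_\alpha z^\alpha$. A finite cover of $\Xi$ gives the required normalization.

Now fix $\xi_0$ in the new parameter set. After a linear change of coordinates, $u(\xi_0,\cdot)$ is regular in $z_\ell$ of some order $D$. For each $\xi_0'$, Weierstrass division near $(\xi_0,\xi_0',0)$ gives

$$u(\xi',z)=Q(\xi,\xi',z)\,u(\xi,z)+\sum_{j<D}R_j(\xi,\xi',z_1,\dots,z_{\ell-1})\,z_\ell^j.$$

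By compactness in $\xi_0'$, the germs $Q$ and $(R_j)_j$ lie in bounded families, for $\xi$ in a neighborhood of $\xi_0$ and all $\xi'\in\Xi$. Finitely many such neighborhoods cover $\Xi$.

Given $\mathcal S$, choose $f_0=t_0u(\xi,\cdot)\in\mathcal S$ whose multiplier has largest modulus. If $t_0=0$ there is nothing to prove. Otherwise use the division for a neighborhood containing $\xi$. Every $f=t\,u(\xi',\cdot)\in\mathcal S$ satisfies

$$f-(t/t_0)Qf_0=\sum_{j<D}tR_j\,z_\ell^j,\qquad|t/t_0|\le1.$$

If $D=0$ we are done. Otherwise the vectors $(tR_j)_j$ lie in a family in $\ell-1$ variables. Apply $(\ell-1,D)$ to them and substitute back. This proves the claim.

Apply the claim to the scalar multiples of $h(\xi,\cdot)$ at each point of $Z$. The resulting identities hold, with bounded coefficients, on a ball that does not depend on $\mathcal S$. Cover $Z$ by finitely many of these balls. We obtain $K$ and $C$ such that, for any finite list of points $\xi_i\in\Xi$ and scalars $t_i$, some set $B$ of at most $K$ indices satisfies

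$$\max_i|t_ih(\xi_i,z)|^2\le C\sum_{i\in B}|t_ih(\xi_i,z)|^2\qquad(z\in Z). \tag{22}$$

**Step 2: from the maximum to the sum.** Write $h_i=h(\xi_i,\cdot)$, and discard those $h_i$ that vanish identically on $Z$. If none remain, take all weights zero. Put $V=\sum_i|h_i|^2$. It suffices to consider points of $Z$ where $V>0$. On that set define

$$\sigma_i=\sup_z\frac{|h_i(z)|^2}{V(z)},\qquad\sigma=\sum_i\sigma_i,\qquad v_i(z)=\frac{|h_i(z)|^2}{\sigma_iV(z)}\le1.$$

Choose $z_i$ with $v_i(z_i)\ge\frac12$.

Draw $i_0,\dots,i_K$ independently, with probabilities $\sigma_i/\sigma$. Apply (22) to this list, with scalars $\sigma_{i_k}^{-1/2}$. Some position $k$ is left out of $B$. Evaluating at the corresponding $z_{i_k}$ shows that, for every outcome of the draws,

$$\tfrac12\le C\sum_{k\ne l}v_{i_l}(z_{i_k}),$$

where the sum is over ordered pairs of positions. For each fixed $z$, the expectation of $v_{i_l}(z)$ is $1/\sigma$. Taking expectations and using independence gives $\sigma\le2CK(K+1)$.

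Finally, apply (22) to the full list, with scalars $\sigma_i^{-1/2}$. Then

$$V\le\sigma\max_i\frac{|h_i|^2}{\sigma_i}\le C\sigma\sum_{i\in B}\frac{|h_i|^2}{\sigma_i}\le C\sigma KV.$$

Since $\sigma$ is bounded, the weights $\sigma_i^{-1/2}$ for $i\in B$, padded with zeros, prove the lemma. □
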